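\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\wcP}{\widetilde{\mathcal{P}}}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\begin{center}
{\Large\textbf{Regularization of ill-posed bilevel optimization problems:\\[2pt]
a necessary and sufficient condition for convergence}}

\medskip
Claude. Autonomous unpublished manuscript
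\end{center}

\begin{abstract}
We determine when a regularization method can converge to a solution of a pessimistic bilevel problem. Bergounioux and Haddou obtained convergence under a Hoffman-like assumption, and recent results assume semicontinuity of the pessimistic value function. We show that the exact condition on the follower is piecewise continuity of its solution map or, equivalently, a pointwise error bound with an arbitrary modulus. If the condition holds, a sum of penalized problems yields convergence for every smooth upper level objective that admits a solution. If it fails, no Borel method does so, even a randomized one, and even for $C^\infty$ objectives with a unique solution. Error estimates and a stability result follow.
\end{abstract}

\section{Introduction}

Bilevel programs describe decisions taken in sequence. A leader commits to a price, a toll or a design, and a follower answers by solving an optimization problem of its own \cite{De}. When the answer is not unique, the leader's payoff is undetermined and the problem is ill posed. The optimistic formulation breaks ties in favor of the leader. The pessimistic formulation, which is our subject, breaks them against the leader.

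A classical way to regularize the pessimistic problem is to give the follower a small interest in lowering the leader's payoff. The idea goes back to Molodtsov \cite{Mo} and was developed by Loridan and Morgan \cite{LoM}. Bergounioux and Haddou \cite[Theorem 3.1]{BH} proved, under a Hoffman-like assumption, that cluster points of solutions of such penalized problems are pessimistic solutions. The recent convergence theorems for other approximations assume that the pessimistic value function is semicontinuous in the favorable direction: see \cite{BJNZ}, \cite[Theorem 2]{CZZZ} and \cite[Theorem 5.2]{PS}. Without this assumption, one obtains convergence of optimal values and convergence to relaxed or ``viscosity'' solutions \cite{CM,LiM}. These need not solve the original problem, even when it has a solution.

We work with nonempty compact sets $K\subset\R^n$, $C\subset\R^m$ and a continuous function $h:K\times C\to\R$. The follower's optimality gap and solution map are
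\[
r(y,x)=h(y,x)-\min_{z\in C}h(y,z),\qquad \cS(y)=\{x\in C\mid r(y,x)=0\}.
\]
The leader's objective $f$ is always \emph{admissible}: it is continuous and positive on $K\times C$, and each $f(y,\cdot)$ is Lipschitz on $C$. The pessimistic problem is
\[
(\wcP)\qquad \max_{y\in K}\ v(y),\qquad\text{where}\quad v(y)=\min_{x\in\cS(y)}f(y,x).
\]
We put $V=\sup_K v$ and call $(\wcP)$ \emph{solvable} if $V$ is attained.

\begin{rem}
Positivity can be arranged by adding a constant to $f$. With it, $(\wcP)$ is the three-level problem of \cite{BH}. Unlike \cite{BH}, we assume neither convexity nor differentiability.
\end{rem}

The function $r$ is continuous, so $\cS$ has a closed graph and $v$ is lower semicontinuous. This is the wrong semicontinuity for maximization: the value may drop at the limit of a maximizing sequence.

Continuity of $\cS$ will refer to the Hausdorff distance $d_H$. As in the Jayne--Rogers theory \cite{JR}, $\cS$ is \emph{piecewise continuous} if $K$ is a countable union of closed sets on each of which the restriction of $\cS$ is continuous. We ask for convergence for every admissible $f$ such that $(\wcP)$ is solvable, and we settle the question for every follower $h$.
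\begin{itemize}
\item The method of \cite{BH} has this property exactly when $\cS$ is continuous.
\item If $\cS$ is piecewise continuous, it suffices to add up the penalized objectives of \cite{BH} along a sequence of parameters that depends only on $h$.
\item If $\cS$ is not piecewise continuous, no Borel method has this property.
\end{itemize}
The last two statements form our main result, Theorem \ref{main}. The closest negative result we know is that of Bolte, Le, Pauwels and Vaiter \cite{BLPV}, who use Whitney's theorem to represent general semicontinuous functions as value functions of smooth bilevel problems. We use the same theorem, together with tools from descriptive set theory, to treat each given follower.

Section 2 defines the penalized problems. Section 3 proves convergence and the necessity of the condition, and then examines convex problems. Section 4 contains the error estimates.

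\section{The penalized problems}

For $\eps>0$ set
\[
\cS_\eps(y)=\argmin\{h(y,x)+\eps f^2(y,x)\mid x\in C\},\qquad
v_\eps(y)=\max_{x\in\cS_\eps(y)}f(y,x).
\]
The penalized problem $(\cP_\eps)$ of \cite{BH} is the maximization of $v_\eps$ over $K$. We denote its value by $V_\eps$. The next two lemmas collect standard facts; compare \cite{BH,LoM}.

\begin{lemma}\label{usc}
For fixed $\eps>0$, the number $v_\eps(y)$ is an upper semicontinuous function of the pair $(f,y)$, for the uniform norm on $f$.
\end{lemma}

\begin{proof}
Let $(f_i,y_i)\to(f,y)$, and let $x_i$ attain the maximum that defines $v_\eps$ for $(f_i,y_i)$. Extract a subsequence along which $f_i(y_i,x_i)$ tends to its upper limit and $x_i\to x$. Passing to the limit in the inequalities expressing the optimality of $x_i$ gives $x\in\cS_\eps(y)$. The upper limit is therefore $f(y,x)\le v_\eps(y)$.
\end{proof}

\begin{lemma}\label{basic}
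Let $y\in K$, let $L$ be a Lipschitz constant of $f(y,\cdot)$, and let $x\in\cS_\eps(y)$. Then
\begin{equation}\label{two}
0\le r(y,x)\le\eps\big(v(y)^2-f^2(y,x)\big),\qquad
0\le v(y)-f(y,x)\le L\,d(x,\cS(y)).
\end{equation}
As $\eps\downarrow0$, we have $v_\eps(y)\uparrow v(y)$ and $V_\eps\uparrow V$.
\end{lemma}

\begin{proof}
For the first chain, compare $x$ with a point of $\cS(y)$ at which $f(y,\cdot)$ equals $v(y)$. This also gives $f(y,x)\le v(y)$. If $z$ is a point of $\cS(y)$ nearest to $x$, then $v(y)\le f(y,z)\le f(y,x)+L\|x-z\|$, which gives the second chain.

If $x'\in\cS_{\eps'}(y)$, adding the optimality inequalities of $x$ and $x'$ yields
\begin{equation}\label{mono}
(\eps-\eps')\big(f^2(y,x)-f^2(y,x')\big)\le0 .
\end{equation}
So $v_\eps(y)$ is nonincreasing in $\eps$. By \eqref{two}, $r(y,\cdot)\le V^2\eps$ on $\cS_\eps(y)$. By compactness, $\max_{x\in\cS_\eps(y)}d(x,\cS(y))\to0$, and hence $v_\eps(y)\to v(y)$. Finally, $v_\eps(y)\le V_\eps\le V$ for every $y$.
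\end{proof}

A \emph{schedule} is a decreasing sequence $(\eps_j)_{j\ge1}$ of positive numbers tending to $0$. Given a schedule, consider
\[
(\cQ_k)\quad\left\{\begin{array}{l}
\max\ f(y,x_1)+\dots+f(y,x_k)\\
y\in K,\quad x_j\in\cS_{\eps_j}(y)\quad(j=1,\dots,k).
\end{array}\right.
\]
The leader takes a single decision against $k$ followers of decreasing hostility. Their problems are independent, and they are convex under the assumptions of \cite{BH}. The reduced objective of $(\cQ_k)$ and its set of $\tau$-solutions are
\[
W_k=\sum_{j=1}^k v_{\eps_j},\qquad
M_k(\tau)=\{y\in K\mid W_k(y)\ge\sup\nolimits_K W_k-\tau\}\quad(\tau\ge0).
\]
The tolerance $\tau$ need not tend to zero.

\begin{theo}\label{exist}
For every schedule and every $\tau\ge0$, the sets $M_k(\tau)$ are nonempty and compact. If $y_k\in M_k(\tau)$, then $v(y_k)\to V$.
\end{theo}

\begin{proof}
The first assertion follows from Lemma \ref{usc}. For any $y\in K$,
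\[
V\ge v(y_k)\ge W_k(y_k)/k\ge (W_k(y)-\tau)/k\longrightarrow v(y).\qedhere
\]
\end{proof}

In particular, if $v$ is upper semicontinuous, all cluster points of $(y_k)$ solve $(\wcP)$, whatever the schedule. We do not make this assumption below.

\section{Asymptotic results}

\subsection{Convergence of the solutions of $(\cQ_k)$}

Put
\[
R_k(y)=\sum_{j=1}^k\big(V_{\eps_j}-v_{\eps_j}(y)\big),\qquad
R(y)=\sup_k R_k(y)\in[0,+\infty],\qquad \Delta_k=\min_K R_k .
\]
The terms of the sum are nonnegative and lower semicontinuous. Hence $R_k\uparrow R$, and $R$ is lower semicontinuous. Since $R_k+W_k$ is constant,
\begin{equation}\label{Mk}
M_k(\tau)=\{y\in K\mid R_k(y)\le\Delta_k+\tau\}.
\end{equation}
The first part of the next lemma is the usual $\Gamma$-convergence of an increasing sequence \cite{DM}.

\begin{lemma}\label{gamma}
If $k_i\to\infty$ and $y_i\to\bar y$ in $K$, then $R(\bar y)\le\liminf_i R_{k_i}(y_i)$. Moreover $\Delta_k\uparrow\min_K R$, and every $y$ with $R(y)<\infty$ solves $(\wcP)$.
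\end{lemma}

\begin{proof}
For fixed $l$ we have $R_l(\bar y)\le\liminf_i R_l(y_i)\le\liminf_i R_{k_i}(y_i)$. Let $l\to\infty$. Applied to minimizers of $R_k$, this gives $\min R\le\lim\Delta_k$, and the reverse inequality is clear. If $R(y)<\infty$, then $V_{\eps_j}-v_{\eps_j}(y)\to0$, so $v(y)=V$ by Lemma \ref{basic}.
\end{proof}

A \emph{modulus} is a nondecreasing, right-continuous function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. We say that the \emph{$\omega$-error bound holds at $y$} if there is $\gamma(y)<\infty$ such that
\begin{equation}\label{EB}
\forall x\in C\qquad d(x,\cS(y))\le\gamma(y)\,\omega(r(y,x)).
\end{equation}
This involves only the function $h(y,\cdot)$, and says nothing about neighboring values of $y$. A schedule is \emph{adapted} to $\omega$ if $\sum_j\omega(j\eps_j)<\infty$. Every modulus has an adapted schedule, and we may require $\eps_{j+1}\le\eps_j/2$.

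\begin{theo}\label{conv}
Assume that the $\omega$-error bound holds at some solution $y^*$ of $(\wcP)$ and that the schedule is adapted to $\omega$. Then $R(y^*)<\infty$, and the following statements hold.
\begin{enumerate}
\item[(a)] If $\tau\ge0$ and $y_k\in M_k(\tau)$, every cluster point of $(y_k)$ solves $(\wcP)$.
\item[(b)] For almost every $a\in\R^n$, there is a solution $y_a$ of $(\wcP)$ such that every sequence of maximizers of $W_k+\langle a,\cdot\rangle$ over $K$ converges to $y_a$.
\end{enumerate}
\end{theo}

\begin{proof}
By \eqref{two} and \eqref{EB}, for $j\ge V^2$,
\[
V_{\eps_j}-v_{\eps_j}(y^*)\le v(y^*)-v_{\eps_j}(y^*)
\le L\gamma(y^*)\,\omega(V^2\eps_j)\le L\gamma(y^*)\,\omega(j\eps_j).
\]
Thus $R(y^*)<\infty$. By \eqref{Mk} and Lemma \ref{gamma}, a cluster point $\bar y$ of $(y_k)$ satisfies $R(\bar y)\le R(y^*)+\tau<\infty$. So it solves $(\wcP)$, and (a) is proved.

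The function $R^*(a)=\max_{y\in K}(\langle a,y\rangle-R(y))$ is finite and convex on $\R^n$, hence differentiable almost everywhere. Every maximizer in this formula is a subgradient of $R^*$ at $a$. For almost every $a$ there is therefore exactly one maximizer $y_a$. It satisfies $R(y_a)<\infty$, so it solves $(\wcP)$. If $y_k$ maximizes $W_k+\langle a,\cdot\rangle$, then
\[
R_k(y_k)-\langle a,y_k\rangle\le R_k(y_a)-\langle a,y_a\rangle\le R(y_a)-\langle a,y_a\rangle .
\]
By Lemma \ref{gamma}, the only cluster point of $(y_k)$ is $y_a$.
\end{proof}

The linear term in (b) only selects among the solutions. The limit $y_a$ solves the original problem exactly.

\begin{cor}\label{holder}
Assume that, at some solution $y$ of $(\wcP)$, there are $p\ge1$ and $\gamma>0$ with
\begin{equation}\label{Hp}
\forall x\in C\qquad d(x,\cS(y))^p\le\gamma\, r(y,x).
\end{equation}
Then the conclusions of Theorem \ref{conv} hold for $\eps_j=2^{-j}$. This applies to every solvable problem in which $C$ and each function $h(y,\cdot)$ are subanalytic, the dependence on $y$ being merely continuous.
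\end{cor}

\begin{proof}
The schedule $2^{-j}$ is adapted to every modulus $t^{1/p}$. In the subanalytic case, $r(y,\cdot)$ and $d(\cdot,\cS(y))$ are continuous subanalytic functions on the compact set $C$, with the same zeros. Then \eqref{Hp} is the \L ojasiewicz inequality \cite[Theorem 6.4]{BM}.
\end{proof}

\begin{rem}
The Hoffman-like assumption of \cite[Theorem 3.1]{BH} serves to provide the estimate
\[
\sigma_0\,d(x,\Lambda_\eps)\le(h(y_\eps,x)-\alpha_\eps)^+\qquad(x\in C).
\]
Here $\sigma_0>0$, $y_\eps$ solves $(\cP_\eps)$, $\Lambda_\eps=\{z\in C\mid h(y_\eps,z)\le\alpha_\eps\}$, and $\alpha_\eps-\min_C h(y_\eps,\cdot)\to0$. If $y_\eps\to\bar y$, the projections of $x$ on $\Lambda_\eps$ have their cluster points in $\cS(\bar y)$. Hence \eqref{Hp} holds with $p=1$ at the solution $\bar y$ obtained in \cite{BH}, and Corollary \ref{holder} covers these problems.
\end{rem}

\subsection{Comparison of $(\cP_\eps)$ and $(\cQ_k)$}

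A change of method is unavoidable if discontinuous solution maps are to be allowed.

\begin{prop}\label{plain}
The map $\cS$ is continuous if and only if, for every admissible $f$ such that $(\wcP)$ is solvable, all cluster points of solutions of $(\cP_\eps)$, as $\eps\to0$, solve $(\wcP)$.
\end{prop}

\begin{proof}
If $\cS$ is continuous, so is $v$, and the conclusion follows from $v(y_\eps)\ge V_\eps\to V$. Otherwise, since $\cS$ has a closed graph, there are $y_i\to\bar y$, $\bar x\in\cS(\bar y)$ and $\delta>0$ with $d(\bar x,\cS(y_i))\ge2\delta$. Take $f(y,x)=1+\min\{\delta,\|x-\bar x\|\}$. Then $v(y_i)=V=1+\delta$ and $v(\bar y)=1$. Choose $\eps_i\to0$ such that every point of $\cS_{\eps_i}(y_i)$ is within $\delta$ of $\cS(y_i)$. Then $y_i$ solves $(\cP_{\eps_i})$, but its limit does not solve $(\wcP)$.
\end{proof}

The failure also occurs for polynomial data, convex in $x$, with a unique solution.

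\begin{example}
Let $K=[0,1]$, $C=[0,1]^2$ and
\[
h(y,x)=yx_1+x_2^4,\qquad f(y,x)=4-x_1-yx_2-y(1-y)\in[2,4].
\]
Then $v(0)=3$ and $v(y)=4-y(1-y)$ for $y>0$. The only solution is $y=1$, and $y=0$ is the leader's worst decision.

Let $\eps\le1/9$. At $y=9\eps$, the derivative of $h+\eps f^2$ in $x_1$ is $y-2\eps f>0$. So $x_1=0$ on $\cS_\eps(9\eps)$, and $V_\eps\ge4-18\eps$. For any $y$ and any $x\in\cS_\eps(y)$, either $x_2=1$ or $4x_2^3\ge2\eps yf(y,x)$. In both cases $x_2\ge(\eps y)^{1/3}$, so $v_\eps(y)\le4-\eps^{1/3}y^{4/3}$. It follows that every solution of $(\cP_\eps)$ satisfies $y_\eps\le9\sqrt\eps$. Thus the solutions of $(\cP_\eps)$ tend to $0$. By Corollary \ref{holder}, those of $(\cQ_k)$ with $\eps_j=2^{-j}$ tend to $1$.

If we add a variable $x_3\in[0,1]$ and add $x_3$ to $h$, these conclusions persist while $\|\nabla_xh\|\ge1$ everywhere. The slope in the assumption of \cite{BH} must therefore be understood relative to $C$.
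\end{example}

\subsection{A necessary and sufficient condition}

To speak of all possible methods we need a definition. Spaces of $C^\infty$ functions carry the topology of locally uniform convergence of all derivatives. Let $\cE$ be the set of $f\in C^\infty(\R^{n+m})$ that are positive on $K\times C$. A \emph{rule} is a Borel map
\[
\Phi:\cE\times[0,1]\to\R^n .
\]
Its second argument $\theta$ is a uniformly distributed random seed. The rule may be designed with complete knowledge of $h$. Borel maps are stable under composition and pointwise limits. So the definition includes the limit of any procedure that makes measurable use of the values and derivatives of $f$, and it includes iterated limits of such procedures.

We shall use the following classical facts.
\begin{enumerate}
\item[(F1)] Every closed subset of $\R^d$ is the zero set of a $C^\infty$ function with values in $[0,1]$ (Whitney).
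\item[(F2)] Every Borel subset of $\R$ is the image of a closed subset of $\N^\N$ under a continuous injection \cite[13.7]{Ke}.
\item[(F3)] For each countable ordinal $\xi\ge1$, some Borel subset of $\R$ is not in the Borel class $\mathbf\Sigma^0_\xi$ \cite[22.4]{Ke}.
\item[(F4)] A subset of $\R^n$ homeomorphic to $\N^\N$ is a $G_\delta$ set \cite[3.11]{Ke}.
\end{enumerate}

The first lemma is a form of Solecki's dichotomy for functions of Baire class one \cite{So}. We prove it directly, by a construction of Hurewicz type.

\begin{lemma}\label{tree}
Assume that $\cS$ is not piecewise continuous. Then there are a set $N\subset K$ homeomorphic to $\N^\N$ and a closed set $F\subset K\times C$ such that, for $y\in K$,
\[
\{y\}\times\cS(y)\subset F\iff y\in N .
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} Call a subset of $K$ small if it is covered by countably many compact subsets of $K$ on each of which the restriction of $\cS$ is continuous. The union $O$ of all small relatively open subsets of $K$ is small, by Lindel\"of's theorem. So $Z=K\setminus O$ is nonempty and compact. From now on we restrict $\cS$ to $Z$, and open sets and balls are taken in $Z$.

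The map $\cS$ is not continuous on any nonempty open set $B\subset Z$. Otherwise $B$, being $\sigma$-compact, would be small. Then $B\cup O$ would be small and relatively open in $K$, contrary to the definition of $O$.

On the other hand, the set $G\subset Z$ of continuity points of $\cS$ is dense in $Z$. Indeed, let $x$ range over a countable dense subset of $C$. The functions $d(x,\cS(\cdot))$ are lower semicontinuous, so by Baire's theorem their common continuity points are dense. Since distance functions are $1$-Lipschitz in $x$, these points belong to $G$.

\emph{Step 2.} We claim that for every nonempty open $B\subset Z$ there are $q\in B$, distinct points $z_i\in(G\cap B)\setminus\{q\}$ and a compact set $T$ such that
\begin{equation}\label{jump}
z_i\to q,\qquad \cS(z_i)\to T,\qquad T\subsetneq\cS(q).
\end{equation}
Suppose that $\cS(z_i)\to\cS(q)$ whenever $q\in B$ and $G\ni z_i\to q$. Let $y_i\to q$ be any convergent sequence in $B$. Applying the supposition at each $y_i$, we find $z_i\in G$ with $\|z_i-y_i\|+d_H(\cS(z_i),\cS(y_i))\to0$. Hence $\cS(y_i)\to\cS(q)$, and $\cS$ is continuous on $B$. This contradicts Step 1.

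The nonempty compact subsets of $C$ form a compact space for $d_H$. So there are $q\in B$ and $G\ni z_i\to q$ with $\cS(z_i)\to T\ne\cS(q)$. The graph of $\cS$ is closed, so $T\subset\cS(q)$. Also $z_i\ne q$ for large $i$, and a subsequence has all the required properties.

\emph{Step 3.} We define nonempty open sets $B_s\subset Z$, indexed by finite sequences $s$ of natural numbers, starting from $B_\emptyset=Z$. Given $B_s$, take $q_s$, $z_{s,i}$, $T_s$ as in \eqref{jump}. Let $B_{si}$ be open balls centered at $z_{s,i}$, so small that
\begin{enumerate}
\item[(1)] the closures $\overline{B_{si}}$, $i\in\N$, are pairwise disjoint subsets of $B_s\setminus\{q_s\}$;
\item[(2)] $\|y-z_{s,i}\|+d_H(\cS(y),\cS(z_{s,i}))\le2^{-|s|-i}$ for $y\in\overline{B_{si}}$, where $|s|$ is the length of $s$.
\end{enumerate}
Property (1) can be achieved because the $z_{s,i}$ are distinct and tend to $q_s$, and (2) because they lie in $G$.

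For $\beta\in\N^\N$, the sets $B_s$, with $s$ an initial segment of $\beta$, have exactly one common point $y_\beta$. Let $N$ be the set of these points and $N_s=N\cap B_s$. The map $\beta\mapsto y_\beta$ is injective by (1) and continuous by (2). It maps the set of sequences beginning with $s$ onto $N_s$, which is open in $N$. So it is a homeomorphism onto $N$.

\emph{Step 4.} Let $F$ be the closure of $\{(y,x)\mid y\in N,\ x\in\cS(y)\}$. One implication of the lemma is then immediate. Conversely, suppose $\{y\}\times\cS(y)\subset F$, so that $y\in\overline N$. We have $N_s=\bigcup_iN_{si}$, and the sets $N_{si}$ converge to $q_s$. Hence a point of $\overline{N_s}$ other than $q_s$ belongs to some $\overline{N_{si}}$. By induction, either $y\in N$ or $y=q_s$ for some $s$.

It remains to exclude the second case. A sequence $y_l\in N$ tending to $q_s$ eventually lies in $B_s$. So $y_l\in B_{si_l}$ for some $i_l$, and $i_l\to\infty$ by (1). By (2), $\cS(y_l)\to T_s$. The section of $F$ at $q_s$ is thus contained in $T_s$, and it does not contain $\cS(q_s)$.
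\end{proof}

The second lemma is a smooth, randomized form of a classical fact: no Borel set separates the trees with exactly one infinite branch from those with none (see \cite{CD}). Let $\cG$ be the set of $C^\infty$ functions from $\R^n$ to $[0,1]$.

\begin{lemma}\label{noborel}
Let $N\subset\R^n$ be homeomorphic to $\N^\N$, and let $\Psi:\cG\times[0,1]\to\R^n$ be Borel. There is $g\in\cG$, with exactly one zero $y_g$ in $N$ and no zero outside $\overline N$, such that $\Psi(g,\theta)\ne y_g$ for almost every $\theta$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the set of $g\in\cG$ such that, with positive probability, $\Psi(g,\theta)$ belongs to $N$ and is a zero of $g$. The map $(g,y)\mapsto g(y)$ is continuous. So (F4) and Tonelli's theorem show that $\mathcal B$ is Borel, say of class $\mathbf\Sigma^0_\xi$. By (F3), choose a Borel set $A\subset\R$ that is not of this class. By (F2), there are a relatively closed set $D\subset N$ and a continuous bijection $e:D\to A$.

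Let $E$ be the closure of $\{(e(y),y)\mid y\in D\}$ in $\R^{1+n}$. For $y\in N$, we have $(t,y)\in E$ if and only if $y\in D$ and $t=e(y)$. Let $\Gamma$ be a function given by (F1) with zero set $E$, and put $g_t=\Gamma(t,\cdot)$. The map $t\mapsto g_t$ is continuous from $\R$ to $\cG$, and $g_t$ has no zero outside $\overline N$.

If $t\notin A$, then $g_t$ has no zero in $N$, so $g_t\notin\mathcal B$. If $t\in A$, then $g_t$ has exactly one zero in $N$. If the lemma were false, we would have $g_t\in\mathcal B$ for every $t\in A$. Then $A$ would be a continuous preimage of $\mathcal B$, hence of class $\mathbf\Sigma^0_\xi$. This is a contradiction.
\end{proof}

We can now prove the main result.

\begin{theo}\label{main}
For any continuous $h:K\times C\to\R$, the following are equivalent.
\begin{enumerate}
\item[(i)] The solution map $\cS$ is piecewise continuous.
\item[(ii)] There is a modulus $\omega$ such that the $\omega$-error bound holds at each $y\in K$. No uniformity of the constants $\gamma(y)$ is required.
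\item[(iii)] There is a schedule such that, for every admissible $f$ for which $(\wcP)$ is solvable, all cluster points of solutions of $(\cQ_k)$ solve $(\wcP)$.
\item[(iv)] There is a rule which, for every $f\in\cE$ for which $(\wcP)$ has exactly one solution, returns that solution with positive probability.
\end{enumerate}
In that case any schedule adapted to $\omega$ may be used in (iii). For such a schedule, $(\wcP)$ is solvable if and only if $(\Delta_k)$ is bounded, and then both conclusions of Theorem \ref{conv} hold.
\end{theo}

\begin{proof}
(i)$\Rightarrow$(ii). Write $K=\bigcup_{i\ge1}K_i$, with $K_i$ nonempty and compact and $\cS$ continuous on $K_i$. Put
\[
\omega_i(t)=\max\{d(x,\cS(y))\mid y\in K_i,\ x\in C,\ r(y,x)\le t\}.
\]
The functions $r$ and $(y,x)\mapsto d(x,\cS(y))$ are continuous on the compact set $K_i\times C$ and have the same zeros. So $\omega_i$ is a modulus, bounded by $\diam C$. Then $\omega=\sum_i2^{-i}\omega_i$ is a modulus, and \eqref{EB} holds on $K_i$ with $\gamma(y)=2^i$. (This diagonal argument is familiar from the theory of equal convergence \cite{CL}.)

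(ii)$\Rightarrow$(iii). Apply Theorem \ref{conv} with an adapted schedule. If $y^*$ is a solution, it also gives $\Delta_k\le R(y^*)<\infty$. Conversely, if $(\Delta_k)$ is bounded, a solution exists by Lemma \ref{gamma}. This proves the last assertions of the theorem as well.

(iii)$\Rightarrow$(iv). For each nonempty compact $K'\subset K$, the map $f\mapsto\max_{K'}W_k$ is upper semicontinuous on $\cE$ by Lemma \ref{usc}, hence Borel. Let $\eta_{k,i}(f)$ be the least value of the $i$-th coordinate $y^{(i)}$ on $M_k(0)$. We have $\eta_{k,i}(f)\le t$ if and only if $K'=\{y\in K\mid y^{(i)}\le t\}$ is nonempty and $\max_{K'}W_k=\max_KW_k$. So $\eta_{k,i}$ is Borel, and
\[
\Phi(f,\theta)=\big(\limsup\nolimits_k\eta_{k,i}(f)\big)_{1\le i\le n}
\]
is a rule. If $y^*$ is the only solution of $(\wcP)$, every sequence $y_k\in M_k(0)$ tends to $y^*$ by (iii). Hence $\Phi(f,\theta)=y^*$.

(iv)$\Rightarrow$(i). Suppose that (i) fails, and let $\Phi$ be any rule. Take $N$ and $F$ from Lemma \ref{tree}, and a function $\chi$ given by (F1) with zero set $F$. For $g\in\cG$ put
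\[
f_g(y,x)=3-\chi(y,x)-g(y).
\]
The map $g\mapsto f_g$ is continuous from $\cG$ to $\cE$. For the objective $f_g$ we have $v(y)\le3$, with equality exactly when $g(y)=0$ and $\{y\}\times\cS(y)\subset F$. In other words, equality holds exactly at the zeros of $g$ in $N$. Apply Lemma \ref{noborel} to $\Psi(g,\theta)=\Phi(f_g,\theta)$. We obtain $g$ such that $y_g$ is the only solution of $(\wcP)$ for $f_g$, while $\Phi(f_g,\theta)\ne y_g$ almost surely. So (iv) fails.
\end{proof}

\subsection{The convex case}

The objectives $f_g$ above need not be convex in $x$, and we do not claim that (i) remains necessary for each individual $h$ if only convex objectives are allowed. We show instead that, for convex problems, the error bound of Theorem \ref{conv} cannot be dropped. We then determine exactly which growth assumptions can replace it.

For $K=C=[0,1]$ and $g\in\cG$, let $\ell_g(y,x)=3-x-g(y)$. This objective is affine in $x$ and satisfies
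\begin{equation}\label{aff}
v(y)\le3,\qquad v(y)=3\iff g(y)=0\ \text{ and }\ \cS(y)=\{0\}.
\end{equation}

\begin{prop}\label{smooth}
Let $K=C=[0,1]$. There is $h\in C^\infty(\R^2)$, convex in $x$, such that every rule fails almost surely on some objective $\ell_g$ for which $(\wcP)$ has exactly one solution.
\end{prop}

\begin{proof}
Enumerate the rationals of $[0,1]$ without repetition as $q_1,q_2,\dots$. Let $\rho\in C^\infty(\R)$ be convex, zero on $(-\infty,0]$ and positive on $(0,\infty)$. Set
\[
h(y,x)=\sum_{i\ge1}\frac1{i!}\,\rho\Big(x-\frac1i\Big)\prod_{l<i}(y-q_l)^2 .
\]
On a bounded set, any fixed partial derivative of the $i$-th term is bounded by $c^i/i!$ for some $c$. So $h$ is smooth, and it is convex in $x$. We have $\cS(q_l)=[0,1/l]$, and $\cS(y)=\{0\}$ for irrational $y$. The set $N$ of irrationals of $[0,1]$ is homeomorphic to $\N^\N$. Given a rule $\Phi$, apply Lemma \ref{noborel} to $\Psi(g,\theta)=\Phi(\ell_g,\theta)$ and use \eqref{aff}.
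\end{proof}

\begin{rem}
Some prior information on the follower, such as the modulus $\omega$, is indispensable. No single Borel map of $(h,f,\theta)$ solves, with positive probability, all smooth convex problems that satisfy (i) and have a unique solution. To see this, repeat the last proof with the pair $(h+g(y)x,\ \ell_g)$. The function $g$ given by Lemma \ref{noborel} has only countably many zeros in $[0,1]$. The solution map is unchanged at these zeros and equals $\{0\}$ on their relatively open complement. So (i) holds, and $y_g$ is still the only solution.
\end{rem}

Let $X$ be the set of convex, nondecreasing, $1$-Lipschitz functions $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=0$. It is convex, and compact for the uniform norm. Let $X_+$ consist of those $\varphi\in X$ that are positive on $(0,1]$. For $\Omega\subset X_+$, a problem is \emph{of class $\Omega$} if there are a solution $y^*$ and $\varphi\in\Omega$ such that
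\[
\forall x\in C\qquad r(y^*,x)\ge\varphi\big(\min\{1,d(x,\cS(y^*))\}\big).
\]
Linear, quadratic and H\"older growth at a solution are assumptions of this form.

\begin{theo}\label{classes}
Let $\Omega\subset X_+$ be a nonempty Borel set.
\begin{enumerate}
\item[(a)] If $\Omega$ is contained in a $\sigma$-compact subset of $X_+$, then one schedule gives the conclusions of Theorem \ref{conv} for all problems of class $\Omega$, in all dimensions.
\item[(b)] Otherwise there is a continuous $h$ on $K\times C=[0,1]^2$, convex in $x$, such that every rule fails almost surely on some objective $\ell_g$ for which the problem is of class $\Omega$ and has exactly one solution.
\end{enumerate}
\end{theo}

\begin{proof}
(a) Let $\Omega\subset\bigcup_{i\ge1}X_i$, with $X_i\subset X_+$ nonempty and compact. By compactness,
\[
\omega_i(t)=\max\{s\in[0,1]\mid\varphi(s)\le t\text{ for some }\varphi\in X_i\}
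\]
is a modulus, and so is $\omega=\sum_i2^{-i}\omega_i$. If the growth condition holds with $\varphi\in X_i$, then \eqref{EB} holds at $y^*$ with the constant $2^i\max\{1,\diam C\}$. Take a schedule adapted to $\omega$.

(b) We use the Kechris--Louveau--Woodin theorem \cite[21.22]{Ke}, which reads as follows. Let $A$ and $B$ be disjoint subsets of a Polish space, with $A$ analytic, and suppose that no $F_\sigma$ set contains $A$ and misses $B$. Then $A\cup B$ contains a Cantor set $P$ such that $P\cap B$ is countable and dense in $P$, and $P\cap A$ is homeomorphic to $\N^\N$.

Apply it in $X$, with $A=\Omega$ and $B=X\setminus X_+$. Let $y\mapsto\varphi_y$ be a homeomorphism from the ternary Cantor set $D$ onto $P$. Extend it affinely on the gaps of $D$ to a continuous map from $[0,1]$ to $X$. Put $h(y,x)=\varphi_y(x)$ and $N=\{y\in D\mid\varphi_y\in\Omega\}$. For $y\in D$, we have $\cS(y)=\{0\}$ if and only if $y\in N$.

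Given a rule $\Phi$, take $g$ from Lemma \ref{noborel} applied to $\Psi(g,\theta)=\Phi(\ell_g,\theta)$. All zeros of $g$ lie in $D$, so $y_g$ is the only solution by \eqref{aff}. The problem is of class $\Omega$ because $r(y_g,x)=\varphi_{y_g}(x)$ and $d(x,\cS(y_g))=x$.
\end{proof}

\section{Error estimates}

\subsection{Error estimates under a H\"older hypothesis}

For fixed $y$, the error caused by penalization is well understood; see \cite{FT,SRB} for convex problems. We include the short proof of the version we need.

\begin{lemma}\label{rate}
Assume \eqref{Hp} at $y$, and let $L$ be a Lipschitz constant of $f(y,\cdot)$. If $p>1$, then
\[
v(y)-v_\eps(y)\le(2V\gamma L^p\eps)^{1/(p-1)}.
\]
If $p=1$ and $2V\gamma L\eps<1$, then $v_\eps(y)=v(y)$.
\end{lemma}

\begin{proof}
Put $\delta=v(y)-v_\eps(y)$, and let $x\in\cS_\eps(y)$ satisfy $f(y,x)=v_\eps(y)$. By \eqref{two} and \eqref{Hp}, $\delta^p\le L^p\gamma\,r(y,x)\le2V\gamma L^p\eps\,\delta$.
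\end{proof}

This rate can be obtained together with convergence to exact solutions, and without knowing $p$. It suffices to solve $(\cP_{\eps_k})$ over $M_k(\tau)$ instead of $K$.

\begin{theo}
Assume that $(\wcP)$ is solvable and that \eqref{Hp} holds at each solution, with the same $p$ and with $\gamma$ depending on the solution. Let $\eps_j=2^{-j}$ and $\tau>0$, and let $\hat y_k$ maximize $v_{\eps_k}$ over $M_k(\tau)$. Then all cluster points of $(\hat y_k)$ solve $(\wcP)$. If $p>1$,
\[
0\le V-v(\hat y_k)\le V-v_{\eps_k}(\hat y_k)=O\big(\eps_k^{1/(p-1)}\big).
\]
If $p=1$, then $\hat y_k$ solves $(\wcP)$ for all large $k$. If \eqref{Hp} is assumed at only one solution $y^*$, the same conclusions hold for $\tau\ge R(y^*)$.
\end{theo}

\begin{proof}
The points $\hat y_k$ exist by Lemma \ref{usc} and Theorem \ref{exist}. Their cluster points are solutions by Corollary \ref{holder}. Let $y^*$ minimize $R$. Then $R(y^*)<\infty$, so $y^*$ is a solution, and $R_k(y^*)-\Delta_k\to0$ by Lemma \ref{gamma}. By \eqref{Mk}, $y^*\in M_k(\tau)$ for large $k$. For these $k$,
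\[
V-v_{\eps_k}(\hat y_k)\le v(y^*)-v_{\eps_k}(y^*),
\]
and Lemma \ref{rate} applies. For the last assertion, the given solution $y^*$ belongs to every $M_k(\tau)$ because $R_k(y^*)\le\tau$, and we argue in the same way.
\end{proof}

The exponent in the estimate of $V-v_{\eps_k}(\hat y_k)$ is exact. For $C=[0,1]$, $h=x^p$ with $p>1$, and $f=2-x$, the optimality condition $px^{p-1}=2\eps(2-x)$ gives $V-v_\eps\sim(4\eps/p)^{1/(p-1)}$.

\subsection{Errors in the data}

The method tolerates errors of the same order as the smallest parameter. The perturbed data need not satisfy any error bound.

\begin{theo}
Under the assumptions of Theorem \ref{conv}, suppose that $\eps_{j+1}\le\eps_j/2$ for all $j$. Let $f_k$ and $h_k$ be continuous, with $\|f_k-f\|_\infty+\|h_k-h\|_\infty=O(\eps_k)$. If $y_k$ solves $(\cQ_k)$ for the data $(f_k,h_k)$, then all cluster points of $(y_k)$ solve $(\wcP)$ for the data $(f,h)$.
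\end{theo}

\begin{proof}
Put $\eps_0=2\eps_1$. The constants $c,c'$ below do not depend on $y,j,k$. Let $1\le j\le k$, and let $x$ minimize $h_k(y,\cdot)+\eps_jf_k^2(y,\cdot)$ over $C$. Then $x$ minimizes $h(y,\cdot)+\eps_jf^2(y,\cdot)$ up to an error $c\eps_k$. As in \eqref{mono}, for $x'\in\cS_{\eps'}(y)$,
\[
(\eps_j-\eps')\big(f^2(y,x)-f^2(y,x')\big)\le c\eps_k .
\]
Take $\eps'=\eps_{j-1}$ and then $\eps'=\eps_{j+1}$. Since $|\eps_j-\eps'|\ge\eps_j/2$ and $\min f>0$, we get
\[
v_{\eps_{j-1}}(y)-c'\frac{\eps_k}{\eps_j}\ \le\ f_k(y,x)\ \le\ v_{\eps_{j+1}}(y)+c'\frac{\eps_k}{\eps_j}.
\]
Sum over $j$, using $\sum_{j\le k}\eps_k/\eps_j\le2$ and $0\le v_\eps\le V$. The perturbed reduced objective differs from $W_k$ by at most $V+2c'$ on $K$. Hence $y_k\in M_k(2V+4c')$, and Theorem \ref{conv}(a) applies.
\end{proof}

\section{Conclusion}

For a follower with a continuous objective on a fixed compact set, there are two possibilities. If its solution map is piecewise continuous, sums of the penalized problems of \cite{BH} recover a pessimistic solution whenever one exists, and they do so from inexact data. If it is not, no Borel method recovers the solution for all smooth objectives with a unique solution. As in \cite{BH}, these statements concern global solutions of nonconvex penalized problems. They do not address the cost of computing them.

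\end{document}
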